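# Replicability vs. Distribution Shift: A Square-Root Threshold and Its Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable algorithm returns the same output, with high probability, when it is run twice with a shared seed on independent samples. The definition assumes that both samples come from exactly the same distribution, which a real replication can rarely arrange. This paper asks how large a total variation shift between the two distributions can be tolerated. For mean estimation in $d$ dimensions, randomized rounding tolerates a shift of order $d^{-1/2}$, whereas an algorithm with unlimited data tolerates a constant shift. We prove that rounding is optimal, up to logarithmic factors, among all algorithms with polynomial sample size. At fixed accuracy and replicability, a shift $\eta$ below a small constant requires $\exp(\Omega((\eta^2d)^{1/3}))$ samples, and $O(d)\exp(O(\eta^2d))$ samples suffice. The lower bound comes from the spectrum of a resampling operator on a tree of random phases. The same threshold governs statistical queries and convex learning, including norm-constrained logistic regression.

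## 1. Introduction

Replicability (Impagliazzo et al., 2022) lets one team check another team's analysis without seeing its data. The second team collects a fresh sample, reuses the published random seed, and should obtain an identical result. Much is now known about the cost of this guarantee, through its connections to differential privacy (Ghazi et al., 2021; Bun et al., 2023; Kalavasis et al., 2023) and to high-dimensional geometry (Hopkins et al., 2024). For basic tasks such as mean estimation, the cost is polynomial.

These results assume that the two teams sample the same population. Suppose instead that the populations differ in an $\eta$ fraction of their mass. Existing tools give two very different guarantees.

- Rounding the empirical mean uses polynomially many samples, but it needs $\eta\lesssim d^{-1/2}$.
- Learning a discretization of the whole distribution and applying correlated sampling tolerates a constant $\eta$, but it uses exponentially many samples.

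The second guarantee shows that the geometry of rounding cannot by itself rule out a better algorithm. Can polynomially many samples tolerate a constant shift, or even a shift of $d^{-0.49}$? We know of no earlier formal treatment of this question, and the lower bounds inherited from ordinary replicability are only polynomial.

In Section 3, we answer it in the negative. Let $\alpha$ be the accuracy and $\rho$ the permitted probability of disagreement. The sample complexity is controlled by the *normalized shift*
$$s=\frac{\eta\sqrt d}{\rho\,\alpha}.$$
Every algorithm needs $\exp(\Omega(s^{2/3}))$ samples, whatever its running time. We also give an algorithm that pays a factor $\exp(O(s^2))$ for the shift, and we locate up to constants the point where the task becomes impossible. For fixed $\alpha$ and $\rho$, these results determine the largest shift tolerable with $m\ge d^2$ samples up to a factor $O(\log m)$.

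In Section 4, we transfer the threshold to statistical queries and convex learning. We also show that a covariance assumption removes it.

## 2. Preliminaries

This section fixes notation, defines replicability under shift, and recalls correlated sampling.

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. The mean of a distribution $P$ is $\mu(P)$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. No constant is optimized, and all maps are assumed measurable.

### 2.1. Replicability under Shift

An algorithm $A$ receives a sample $S$ of size $m\ge1$ and a random seed $\zeta$. It may also toss private coins, which are independent across runs. Our lower bounds allow such coins, and our algorithms do not use them.

**Definition 2.1 (Replicability under shift).** An algorithm $A$ is *$(\rho,\eta)$-replicable* on a domain $\mathcal X$ if, for all distributions $P,Q$ on $\mathcal X$ with $\mathrm{TV}(P,Q)\le\eta$,
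$$\Pr[A(S;\zeta)\ne A(S';\zeta)]\le\rho,$$
where $S\sim P^m$, $S'\sim Q^m$ and $\zeta$ are independent.

The case $\eta=0$ is the definition of Impagliazzo et al. (2022).

**Definition 2.2 (Sample complexity).** Let $m^*(d,\alpha,\rho,\eta)$ be the least sample size of a $(\rho,\eta)$-replicable algorithm on $\mathbb B$ such that, for every $P$, we have $\|A(S;\zeta)-\mu(P)\|\le\alpha$ with probability at least $9/10$. It is $\infty$ if there is no such algorithm.

A guarantee at one shift extends to larger shifts.

**Lemma 2.1.** *If $A$ is $(\rho,\eta)$-replicable with $\eta>0$, then its runs on any $P$ and $Q$ disagree with probability at most $\rho+\rho\,\mathrm{TV}(P,Q)/\eta$.*

*Proof.* Let $N=\max\{1,\lceil \mathrm{TV}(P,Q)/\eta\rceil\}$. Run $A$ with one seed on independent samples from $(1-l/N)P+(l/N)Q$, for $l=0,\dots,N$. Take a union bound over consecutive pairs. ∎

### 2.2. Correlated Sampling

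We use a standard form of correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002; Holenstein, 2007).

**Lemma 2.2.** *Fix $\sigma>0$ and a bounded subset of $\mathbb R^d$. Consider all mixtures of Gaussians $\mathcal N(a,\sigma^2I)$ with centers $a$ in this set. There is a sampler such that $\mathrm{CS}(q;\zeta)$ has law $q$ for every such mixture, and*
$$\Pr[\mathrm{CS}(q;\zeta)\ne \mathrm{CS}(q';\zeta)]\le2\,\mathrm{TV}(q,q').$$

*Proof.* The densities have a common integrable envelope. Let $\zeta$ be an i.i.d. sequence of uniform points under its graph. Return the $\mathbb R^d$ coordinate of the first point that lies under the graph of $q$. The two outputs agree whenever the first point under $\max(q,q')$ is also under $\min(q,q')$. This fails with probability at most $\int|q-q'|$. ∎

## 3. Theory

Section 3.1 states the results for mean estimation: a lower bound (Theorem 3.1), an upper bound (Theorem 3.2), and the limit of feasibility (Theorem 3.3). Section 3.2 develops the framework behind the lower bound (Theorem 3.4), which also applies to targets other than the mean.

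### 3.1. On Replicable Mean Estimation under Shift

We work in the following parameter range. Theorem 3.3 shows that the restriction $\eta\le\rho$ excludes no feasible case.

**Assumption 3.1.** We have $d\ge2$, $0<\alpha\le10^{-4}$, and $0<\eta\le\rho\le1/3$.

**Lower bound.** Our main result is that a large normalized shift is exponentially expensive.

**Theorem 3.1 (Lower bound, proof in Appendix A.1).** *Under Assumption 3.1,*
$$m^*(d,\alpha,\rho,\eta)\ge\tfrac14\exp\big(c\,s^{2/3}\big).$$

For example, at fixed $\alpha$ and $\rho$, a shift of $d^{-0.49}$ requires $\exp(d^{\Omega(1)})$ samples. A constant shift requires $\exp(\Omega(d^{1/3}))$ samples.

**Upper bound.** Consider averaging only $k\approx\rho/\eta$ draws from $P$ and adding Gaussian noise. The law of the result barely notices the shift, because $k$ draws are unlikely to meet the altered mass. The noise makes this law learnable in total variation. Our algorithm learns it and then applies correlated sampling.

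**Theorem 3.2 (Upper bound, proof in Appendix A.2).** *Under Assumption 3.1, if $\eta\le\frac1{320}\rho\alpha\max\{\alpha,d^{-1/2}\}$, then*
$$m^*(d,\alpha,\rho,\eta)\le\frac{Cd}{\alpha^2\rho^2}\exp\big(Cs^2\big).$$

The condition on $\eta$ is necessary up to its constant.

**Theorem 3.3 (Limit of feasibility, proof in Appendix A.3).** *Under Assumption 3.1, if $\eta>320\,\rho\alpha\max\{\alpha,d^{-1/2}\}$, then $m^*(d,\alpha,\rho,\eta)=\infty$.*

Table 1 collects the three regimes.

*Table 1. The cost of a shift when $d\gg\alpha^{-2}$.*

| Shift | Sample complexity |
|---|---|
| $\eta\lesssim\rho\alpha/\sqrt d$ | $O(d/(\alpha\rho)^2)$ |
| $\rho\alpha/\sqrt d\ll\eta\le c\rho\alpha^2$ | between $e^{\Omega(s^{2/3})}$ and $O(d/(\alpha\rho)^2)\,e^{O(s^2)}$ |
| $\eta\ge C\rho\alpha^2$ | infinite |

We can also fix the sample size and ask how much shift it buys.

**Corollary 3.1 (Tolerable shift, proof in Appendix A.4).** *Fix $\alpha\le10^{-4}$ and $\rho\le1/3$. Let $\eta^*(d,m)$ be the supremum of the shifts $\eta$ with $m^*(d,\alpha,\rho,\eta)\le m$. For large $d$ and all $m\ge d^2$,*
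$$\min\Big\{1,\sqrt{\frac{\log m}{d}}\Big\}\ \lesssim\ \eta^*(d,m)\ \lesssim\ \sqrt{\frac{\log^3m}{d}},$$
*with constants depending only on $\alpha$ and $\rho$.*

### 3.2. Phase Tree Framework

A hard instance must defeat algorithms that agree on a subpopulation and then report its mean. We therefore use clusters nested at every scale, and perturb every scale slightly. The deepest clusters are too small for two independent samples to meet the same one.

Let $n=\lfloor d/2\rfloor$ and identify $\mathbb R^{2n}$ with $\mathbb C^n$. If $d$ is odd, we leave one coordinate unused. With $\mathbb T=\mathbb R/2\pi\mathbb Z$, put
$$z(y)=n^{-1/2}(e^{iy_1},\dots,e^{iy_n}),\qquad \mathcal Z=z(\mathbb T^n)\subset\mathbb B.$$
For $t\in\mathbb T^n$, let $D_t$ multiply coordinate $j$ by $e^{it_j}$. It acts on distributions by pushforward.

**Definition 3.1 (Phase target).** For a finitely supported $P$ on $\mathcal Z$, let
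$$J(P)=\{j:|\mu_j(P)|\ge0.9/\sqrt n\}.$$
Call $P$ *coherent* if $|J(P)|\ge n/2$. A *phase target* assigns to each coherent $P$ a vector $w(P)\in\mathbb C^n$ such that

1. $w(D_tP)=D_tw(P)$ for all $t\in\mathbb T^n$;
2. $|w_j(P)|\ge1/(4\sqrt n)$ for all $j\in J(P)$.

**Definition 3.2 (Phase tree).** Fix an integer $r\ge2$ and $p\in(0,1]$, and let $\nu=1/(25\sqrt r)$. Take a complete binary tree of depth $r$, with leaf set $V$ and set of non-root nodes $U$. Write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. Draw independently a uniform $\theta\in\mathbb T^n$ and $\xi_u\sim\mathcal N(0,\nu^2I_n)$ for $u\in U$. For $v\in V$, set
$$g_v=\sum_{u\in U,\ u\preceq v}\xi_u,\qquad Y_v=\theta+g_v\pmod{2\pi}.$$
Let $P_Y$ be the law of $z(Y_v)$ for a uniform leaf $v$.

The *marked set* $\tau\subseteq U$ contains every leaf, and contains each other node of $U$ independently with probability $p$. The *resampled tree* keeps $\theta$ and replaces $\xi_u$ by an independent copy for each $u\in\tau$. Primes denote its variables.

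We separate the global phase from the shape of the tree. Fix a leaf $v_0$, and put
$$\vartheta=Y_{v_0},\qquad W=(g_v-g_{v_0})_{v\in V}.$$
The differences in $W$ are real vectors and are not reduced modulo $2\pi$. Then $Y_v=\vartheta+W_v$, and $\vartheta$ is uniform and independent of $\xi$.

Let $\mathcal H$ be the space of square-integrable complex functions of $(\vartheta,W)$. Fourier expansion in $\vartheta$ gives the orthogonal decomposition
$$\mathcal H=\bigoplus_{\omega\in\mathbb Z^n}\mathcal H_\omega,\qquad \mathcal H_\omega=\{e^{i\langle\omega,\vartheta\rangle}F(W):F\in L^2\}.$$
Define the *resampling operator* $T$ on $\mathcal H$ by
$$\langle f,Th\rangle=\mathbb E\big[\overline{f(\vartheta,W)}\,h(\vartheta',W')\big].$$

The first proposition says that no statistic of high frequency survives resampling, however it depends on the shape.

**Proposition 3.1 (High frequencies decay, proof in Appendix B.1).** *The operator $T$ is a positive semidefinite contraction and preserves every $\mathcal H_\omega$. If $\|\omega\|\ge21/(p\nu)$, then its norm on $\mathcal H_\omega$ is at most $1/50$.*

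The second says that an accurate output must have high frequency.

**Proposition 3.2 (Accuracy forces high frequencies, proof in Appendix B.2).** *Let $w$ be a phase target, $y\in\mathbb C^n$, $\alpha\le10^{-4}$, and $0<K\le\sqrt n/(20000\alpha)$. Suppose that $f\in\mathcal H$ vanishes unless $P_Y$ is coherent and $\|w(P_Y)-y\|\le2\alpha$. Then the projection of $f$ onto $\bigoplus_{\|\omega\|\le K}\mathcal H_\omega$ has squared norm at most $\|f\|^2/50$.*

Resampling the marked internal nodes moves $P_Y$ by at most $pr$ in expected total variation. Resampling the leaves moves it completely, but two samples of size $m\ll2^{r/2}$ cannot detect this. Combining these facts with the two propositions gives the general bound.

**Theorem 3.4 (Lower bound for phase targets, proof in Appendix B.3).** *Suppose that Assumption 3.1 holds and $w$ is a phase target. Let $A$ be $(\rho,\eta)$-replicable on $\mathcal Z$ with sample size $m$. Suppose that for every coherent $P$, we have $\|A(S;\zeta)-w(P)\|\le\alpha$ with probability at least $9/10$. Then $m\ge\frac14\exp(cs^{2/3})$.*

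## 4. Implications in Learning

This section applies the theory to statistical queries (Section 4.1) and convex learning (Section 4.2). Section 4.3 gives an assumption under which the threshold disappears. We keep $d\ge2$ and $0<\eta\le\rho\le1/3$ throughout.

### 4.1. Statistical Queries

Replicable answers to statistical queries are a common subroutine of replicable learners. Answering $d$ fixed binary queries to tolerance $\alpha$ amounts to estimating the mean of a distribution on $\{\pm1\}^d$ in the $\ell_\infty$ norm.

**Corollary 4.1 (Proof in Appendix C.1).** *Let $\alpha\le c$. Consider $(\rho,\eta)$-replicable algorithms that estimate the mean on $\{\pm1\}^d$ to $\ell_\infty$ error $\alpha$ with probability $9/10$. Each of them uses at least $\frac14\exp(cs^{2/3})$ samples. If $\eta\le c\rho\alpha^2/\log(2d)$, there is one with sample size at most*
$$\frac{Cd\log(2d)}{\alpha^2\rho^2}\exp\big(Cs^2\log(2d)\big).$$

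Thus unlimited data tolerates a shift of order $1/\log d$, while polynomial data tolerates only $\widetilde O(d^{-1/2})$.

### 4.2. Convex Learning

Let $\ell(w,x)$ be convex and 1-Lipschitz in $w\in\mathbb B$. An *$\varepsilon$-learner* returns, for every distribution and with probability $9/10$, a point of $\mathbb B$ whose risk is within $\varepsilon$ of the minimum over $\mathbb B$. One example is logistic regression, with loss $\log(1+e^{-y\langle w,x\rangle})$ on examples $(x,y)\in\mathbb B\times\{\pm1\}$.

**Theorem 4.1 (Results for convex learning, proof in Appendix C.2).** *Let $\varepsilon\le c$.*

1. *Every $(\rho,\eta)$-replicable $\varepsilon$-learner for logistic regression has sample size at least*
$$\tfrac14\exp\Big(c\Big(\frac{\eta^2d}{\rho^2\varepsilon}\Big)^{1/3}\Big).$$
2. *If $\eta\le c\rho\varepsilon^2$, every convex 1-Lipschitz loss has a $(\rho,\eta)$-replicable $\varepsilon$-learner with sample size at most*
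$$\mathrm{poly}(d,1/\varepsilon,1/\rho)\exp\Big(\frac{C\eta^2d}{\rho^2\varepsilon^4}\Big).$$

For fixed $\varepsilon$ and $\rho$, the threshold is again $d^{-1/2}$. The lower bound uses the requirement that the output lie in $\mathbb B$. We make no claim about improper learners.

### 4.3. On the Role of Covariance

Suppose that both populations are promised to have covariance at most $(\Lambda/d)I$. Let $\delta=\mathrm{TV}(P,Q)\le\eta$ and $R=\min(P,Q)/(1-\delta)$. Then $\chi^2(R\|P)$ and $\chi^2(R\|Q)$ are at most $\delta/(1-\delta)\le2\eta$. Cauchy–Schwarz and the triangle inequality give
$$\|\mu(P)-\mu(Q)\|\le\sqrt{8\Lambda\eta/d}.$$
By Eq. (2) in Appendix A.2, $O(d/(\alpha\rho)^2)$ samples then tolerate a shift of $c\rho^2\alpha^2/\Lambda$. This is independent of $d$ when $\Lambda=O(1)$. The exponential cost therefore requires populations with directions of large variance, such as clustered ones.

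## 5. Related Work

### 5.1. Replicable Estimation

Impagliazzo et al. (2022) introduced replicability and answered statistical queries by randomized rounding. Ghazi et al. (2021) used a closely related notion for user-level privacy. Bun et al. (2023) and Kalavasis et al. (2023) obtained replicable algorithms by correlated sampling from stable output laws, and Karbasi et al. (2023) applied this idea with Gaussian noise.

The closest work is Hopkins et al. (2024). They relate replicable mean estimation to tilings of small surface area, such as those of Kindler et al. (2008), and obtain nearly tight polynomial bounds. More recent work treats composition (Banihashem et al., 2026), realizable PAC learning (Larsen et al., 2026), and list replicability (Chen et al., 2026). These replicability guarantees compare runs on one distribution. In our setting, a bound on tilings of the space of means is not enough, because Theorem 3.2 exceeds the tolerance of rounding when given enough data.

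### 5.2. Smoothing and Stability

Our algorithms follow the correlated sampling approach above. The additional step is to limit the number of draws that the output law depends on, and to learn this law from a much larger sample. The estimate used for that purpose, Lemma A.1, is the $\chi^2$ argument for smoothed empirical measures of Goldfeld et al. (2020). The convex learner uses the stability of regularized risk minimization (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010).

### 5.3. Agreement from Correlated Data

Bounding a probability of agreement through the spectrum of a noise operator goes back to Witsenhausen (1975). Bogdanov & Mossel (2011) treat agreement on long strings. Their noise is independent across coordinates, whereas ours uses one hidden marked set for all coordinates. We handle this dependence with a rotation symmetry and a counting argument for flows. Proposition 3.2 applies the uncertainty principle of Donoho & Stark (1989), and Theorem 3.3 is a hypercube argument in the style of Assouad (1983).

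## 6. Conclusion

With polynomially many samples, replicable mean estimation tolerates a shift of $\widetilde\Theta(d^{-1/2})$ and no more. A shift that is polynomially larger costs $\exp(d^{\Omega(1)})$ samples, although it remains feasible up to a constant level. Statistical queries and constrained convex learning behave in the same way.

Two questions remain open. We do not determine the exact exponent beyond the threshold, which lies between $s^{2/3}$ and $s^2$. We also bound only the sample size of our algorithms, and make no claim that they run efficiently.

**Social Impact:** The results bear on audits that demand identical outputs. In high dimensions, a failed exact replication can reflect a very small change in the population, even when both analyses are correct.

## A. Proofs of Section 3.1

### A.1. Proof of Theorem 3.1

The mean satisfies both conditions of Definition 3.1, and $\mathcal Z\subset\mathbb B$. The claim is therefore the case $w=\mu$ of Theorem 3.4. ∎

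### A.2. Proof of Theorem 3.2

We begin with a lemma on learning a smoothed law.

**Lemma A.1.** *Let $u:\mathcal X\to\mathbb R^d$ satisfy $\|u(x)-u(x')\|\le\Delta$ for all $x,x'$. Put $q_x=\mathcal N(u(x),\sigma^2I)$ and $\bar q=\mathbb E_{x\sim P}\,q_x$. Let $\hat q=\frac1b\sum_{l=1}^bq_{x_l}$ for i.i.d. $x_l\sim P$. Then*
$$\mathbb E\,\mathrm{TV}(\hat q,\bar q)\le\frac12\sqrt{\frac{e^{\Delta^2/\sigma^2}-1}{b}}.$$

*Proof.* Independence gives $\mathbb E\,\chi^2(\hat q\|\bar q)=\frac1b\mathbb E_x\,\chi^2(q_x\|\bar q)$. By convexity in the second argument,
$$\chi^2(q_x\|\bar q)\le\mathbb E_{x'}\,\chi^2(q_x\|q_{x'})=\mathbb E_{x'}\,e^{\|u(x)-u(x')\|^2/\sigma^2}-1.$$
Now apply $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and Jensen's inequality. ∎

*Proof of Theorem 3.2.* Set
$$\sigma=\frac{\alpha}{\sqrt{20d}},\qquad m=\Big\lceil\frac{64}{\rho^2\sigma^2}e^{5120s^2}\Big\rceil,$$
and let $\hat P$ be the empirical distribution of the sample. At least one of the following two cases applies.

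**Case 1: $\eta\le\rho\alpha^2/320$.** Let $k=\lfloor\rho/(4\eta)\rfloor$, so that $k\ge\rho/(8\eta)\ge40/\alpha^2$. Let $M(P)$ be the law of
$$\frac1k\sum_{l=1}^kx_l+\sigma G,$$
where the $x_l\sim P$ and $G\sim\mathcal N(0,I)$ are independent. The algorithm returns $\mathrm{CS}(M(\hat P);\zeta)$.

Its error is distributed as a sum of three orthogonal terms, which come from the sample, the $k$ draws, and the noise. Its mean squared error is thus at most
$$\frac1m+\frac1k+\sigma^2d\le\frac{\alpha^2}{10}.$$
Markov's inequality gives the required accuracy.

For replicability, let $P_k$ be the law of $x/k$ for $x\sim P$, and let $\gamma=\mathcal N(0,\sigma^2I)$. Then $M(P)=P_k^{*k}*\gamma$. Replace the $k$ factors one at a time. Since convolution does not increase total variation,
$$\mathrm{TV}(M(\hat P),M(P))\le k\,\mathrm{TV}(\hat P_k*\gamma,\,P_k*\gamma).$$
Lemma A.1 bounds the expectation of the right side, with $\Delta=2/k$. We also have $\mathrm{TV}(M(P),M(Q))\le k\eta$ whenever $\mathrm{TV}(P,Q)\le\eta$. Lemma 2.2 and the triangle inequality give
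$$\Pr[\text{the runs disagree}]\le2k\eta+2k\sqrt{\frac{e^{\Delta^2/\sigma^2}-1}{m}}.\tag{1}$$
The first term is at most $\rho/2$. Since $e^t-1\le te^t$, the second is at most $\rho/2$ once
$$m\ge\frac{16k^2\Delta^2}{\rho^2\sigma^2}e^{\Delta^2/\sigma^2}.$$
Our choice of $m$ satisfies this, because $k\Delta=2$ and $\Delta^2/\sigma^2\le5120s^2$.

**Case 2: $\eta\le\rho\alpha/(320\sqrt d)$.** The algorithm returns $\mathrm{CS}(\mathcal N(\mu(\hat P),\sigma^2I);\zeta)$. Accuracy follows as in Case 1. Two such Gaussians with means $a,a'$ have total variation at most $\|a-a'\|/(2\sigma)$. Also, $\mathbb E\|\mu(\hat P)-\mu(P)\|\le m^{-1/2}$. Hence
$$\Pr[\text{the runs disagree}]\le\frac{\|\mu(P)-\mu(Q)\|+2m^{-1/2}}{\sigma}.\tag{2}$$
Both terms in the numerator are at most $\rho\sigma/2$, the first because $\|\mu(P)-\mu(Q)\|\le2\eta$. ∎

### A.3. Proof of Theorem 3.3

Let $N=\min\{d,\lfloor1/(100\alpha^2)\rfloor\}$ and $\beta=10\alpha\sqrt N\le1$. For $b\in\{\pm1\}^N$, let $P_b$ put mass $(1\pm\beta b_j)/(2N)$ on the signed basis vector $\pm e_j$, for $j\le N$. Its mean has coordinates $\beta b_j/N$.

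An estimate within $\alpha$ of this mean fails to have sign $b_j$ in at most $\alpha^2N^2/\beta^2=N/100$ of these coordinates. So, for uniform $b$ and $j$, an accurate algorithm gets the sign of coordinate $j$ wrong with probability at most $0.11$. The same holds for the vector $b'$ obtained by flipping $b_j$. The runs on $P_b$ and $P_{b'}$ therefore disagree with probability at least $0.78$.

Since $\mathrm{TV}(P_b,P_{b'})=10\alpha/\sqrt N$, Lemma 2.1 gives
$$0.78\le\frac13+\frac{10\rho\alpha}{\eta\sqrt N}.$$
Finally, $N^{-1/2}\le\max\{d^{-1/2},\sqrt{200}\,\alpha\}$. It follows that $\eta\le320\rho\alpha\max\{\alpha,d^{-1/2}\}$. ∎

### A.4. Proof of Corollary 3.1

Theorem 3.3 rules out $\eta=\rho$, and hence every larger shift. For $\eta\le\rho$, Theorem 3.1 gives $s\le C(\log4m)^{3/2}$, which is the upper bound on $\eta^*$.

For large $d$ and $m\ge d^2$, the prefactor in Theorem 3.2 is at most $m^{2/3}$. So $m$ samples suffice whenever $s^2\le c\log m$ and $\eta\le\rho\alpha^2/320$. This is the lower bound. ∎

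## B. Proofs of Section 3.2

### B.1. Proof of Proposition 3.1

The first lemma shows that a large flow through the tree is likely to meet the marked set.

**Lemma B.1.** *Let $a_v\in\mathbb R^n$, for $v\in V$, have sum $\omega$, and put $\phi_u=\sum_{v\in V,\,v\succeq u}a_v$ for every node $u$. If $\|\omega\|\ge21/(p\nu)$, then*
$$\mathbb E_\tau\exp\Big(-\frac{\nu^2}2\sum_{u\in\tau}\|\phi_u\|^2\Big)\le\frac1{50}.$$

*Proof.* Call $u$ *heavy* if $\|\phi_u\|\ge3/\nu$. If $\tau$ contains a heavy node, the exponential is at most $e^{-9/2}$. Every leaf is marked, so we may assume that no leaf is heavy.

The root is heavy. Let $\mathcal S$ be its connected component among the heavy nodes. Each node of $\mathcal S$ has two children, so exactly $|\mathcal S|+1$ nodes outside $\mathcal S$ have a parent in $\mathcal S$. None of these is heavy. Their subtrees partition the leaves, so their vectors $\phi_u$ sum to $\omega$. Therefore
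$$|\mathcal S|+1>\nu\|\omega\|/3\ge7/p.$$
Thus $\mathcal S$ has more than $7/p-2$ non-root nodes. All of them are unmarked with probability at most $e^{-7+2p}\le e^{-5}$. The claim follows from $e^{-9/2}+e^{-5}<1/50$. ∎

Let $E_\tau$ denote conditional expectation given $\theta$ and $(\xi_u)_{u\notin\tau}$, for a fixed set $\tau$. Let $\Pi$ denote conditional expectation given $(\vartheta,W)$. Both are orthogonal projections on $L^2(\theta,\xi)$.

A *wave of frequency $\omega\in\mathbb Z^n$* is a function
$$e=\exp\big(i\langle\omega,\vartheta\rangle+iL(W)\big),$$
where $L$ is a real linear form. Every wave has norm one. The second lemma shows that $\Pi E_\tau$ sends waves to multiples of waves.

**Lemma B.2.** *For every wave $e$ of frequency $\omega$, there are vectors $(a_v)_{v\in V}$ with sum $\omega$ such that the following holds, with $\phi$ as in Lemma B.1. For every $\tau$, we have $\Pi E_\tau e=c_\tau e_\tau$, where $e_\tau$ is a wave of frequency $\omega$ and*
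$$0\le c_\tau\le\exp\Big(-\frac{\nu^2}2\sum_{u\in\tau}\|\phi_u\|^2\Big).$$

*Proof.* Write $L(W)=\sum_{v\ne v_0}\langle a_v,W_v\rangle$, and set $a_{v_0}=\omega-\sum_{v\ne v_0}a_v$. Since $\omega$ is integral,
$$e^{i\langle\omega,\vartheta\rangle}=e^{i\langle\omega,\theta\rangle}e^{i\langle\omega,g_{v_0}\rangle}.\tag{3}$$
Hence
$$e=\exp\Big(i\langle\omega,\theta\rangle+i\sum_{v\in V}\langle a_v,g_v\rangle\Big)=\exp\Big(i\langle\omega,\theta\rangle+i\sum_{u\in U}\langle\phi_u,\xi_u\rangle\Big).$$
Integrating out the marked variables gives
$$E_\tau e=\exp\Big(-\frac{\nu^2}2\sum_{u\in\tau}\|\phi_u\|^2\Big)\exp\Big(i\langle\omega,\theta\rangle+i\sum_{u\in U\setminus\tau}\langle\phi_u,\xi_u\rangle\Big).$$
By Eq. (3), the second factor equals $e^{i\langle\omega,\vartheta\rangle}e^{iL_1(\xi)}$ for a real linear form $L_1$.

The pair $(L_1(\xi),W)$ is jointly Gaussian and centered. So $L_1(\xi)=L_2(W)+G$, where $L_2$ is a real linear form and $G$ is a centered Gaussian independent of $W$. Since $\vartheta$ is independent of $\xi$,
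$$\Pi\big[e^{i\langle\omega,\vartheta\rangle}e^{iL_1(\xi)}\big]=e^{-\mathrm{Var}(G)/2}\,e^{i\langle\omega,\vartheta\rangle+iL_2(W)}.$$
This is a wave of frequency $\omega$ times a number in $(0,1]$. ∎

*Proof of Proposition 3.1.* Given $\tau$ and the retained variables, the two trees are independent and identically distributed. So, on $\mathcal H$,
$$T=\sum_\tau\Pr[\tau]\,\Pi E_\tau\Pi,$$
which is a positive semidefinite contraction.

The waves of frequency $\omega$ span a dense subspace of $\mathcal H_\omega$. Indeed, if $F(W)$ is orthogonal to every $e^{iL(W)}$, then the finite measure $F\,d\mathrm{Law}(W)$ has zero Fourier transform, so $F=0$. Lemma B.2 now shows that $T$ preserves $\mathcal H_\omega$.

Suppose that $\|\omega\|\ge21/(p\nu)$. By Lemmas B.1 and B.2, $T$ maps each wave of frequency $\omega$ to a nonnegative combination of such waves, with total coefficient at most $1/50$. By induction, $\|T^te\|\le50^{-t}$ for every such wave $e$ and every integer $t\ge1$.

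Fix $\lambda\in(1/50,1]$, and let $\Pi_\lambda$ be the spectral projection of $T|_{\mathcal H_\omega}$ onto $[\lambda,1]$. Then
$$\lambda^t\|\Pi_\lambda e\|\le\|T^te\|\le50^{-t}\qquad\text{for all }t,$$
so $\Pi_\lambda e=0$. By density, $\Pi_\lambda=0$. Since $\lambda$ was arbitrary, the norm of $T$ on $\mathcal H_\omega$ is at most $1/50$. ∎

### B.2. Proof of Proposition 3.2

We first record an uncertainty principle. The torus carries its uniform probability measure and its Euclidean quotient metric.

**Lemma B.3.** *If $F\in L^2(\mathbb T^N)$ is supported in a ball of radius $R>0$, then for every $K>0$,*
$$\sum_{\|\omega\|\le K}|\hat F(\omega)|^2\le\Big[e^2\Big(\frac{R}{2\sqrt{\pi N}}+\frac{RK}{2N}\Big)\Big]^N\|F\|^2.$$

*Proof.* The measure of the ball is at most
$$e^N\Big(\frac1{2\pi}\int_{\mathbb R}e^{-Nx^2/R^2}dx\Big)^N=\Big(\frac{eR}{2\sqrt{\pi N}}\Big)^N.$$
By Cauchy–Schwarz, each $|\hat F(\omega)|^2$ is at most this number times $\|F\|^2$. The number of $\omega\in\mathbb Z^N$ with $\|\omega\|\le K$ is at most
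$$e^N\Big(\sum_{l\in\mathbb Z}e^{-Nl^2/K^2}\Big)^N\le e^N\big(1+K\sqrt{\pi/N}\big)^N.$$
Multiply the two bounds. ∎

*Proof of Proposition 3.2.* Fix $W$. As $\vartheta$ varies, $P_Y$ is the image under $D_\vartheta$ of one fixed distribution $P^0$. So $J=J(P_Y)$ depends only on $W$. If $|J|<n/2$, then $f(\cdot,W)=0$. Assume that $N=|J|\ge n/2$.

We have $w(P_Y)=D_\vartheta w(P^0)$. If $f(\cdot,W)$ is nonzero at both $\vartheta$ and $\vartheta^*$, the two targets are within $4\alpha$ of each other. The second condition of Definition 3.1 then gives
$$\frac1{16n}\sum_{j\in J}|e^{i\vartheta_j}-e^{i\vartheta_j^*}|^2\le16\alpha^2.$$
Recall that $|e^{it}-1|\ge2|t|/\pi$ for $|t|\le\pi$. The $J$ coordinates of the support therefore lie in a ball of radius $R=8\pi\alpha\sqrt n$.

For this radius, the bracket in Lemma B.3 is at most
$$e^2\Big(4\sqrt{2\pi}\,\alpha+\frac{8\pi\alpha K}{\sqrt n}\Big)\le75\alpha+\frac{186\,\alpha K}{\sqrt n}<\frac1{50}.$$
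Apply the lemma in the variables $\vartheta_J$ and integrate over the other phases. The frequencies with $\|\omega_J\|\le K$ carry at most a $1/50$ fraction of $\|f(\cdot,W)\|^2$. They include all frequencies with $\|\omega\|\le K$. Integrating over $W$ proves the claim. ∎

### B.3. Proof of Theorem 3.4

We need two more facts about the phase tree. Draw two independent lists, each of $m$ independent uniform leaves. Let $S$ consist of the points $z(Y_v)$ for the first list, and let $S'$ consist of the points $z(Y'_v)$ for the second.

**Lemma B.4.** *The distribution $P_Y$ is coherent with probability at least $49/50$.*

*Proof.* For each coordinate $j$,
$$\sqrt n\,|\mu_j(P_Y)|\ge2^{-r}\sum_{v\in V}\cos g_{v,j}\ge1-\tfrac12\,2^{-r}\sum_{v\in V}g_{v,j}^2.$$
So $j\notin J(P_Y)$ implies $2^{-r}\sum_vg_{v,j}^2>1/5$. This average has expectation $r\nu^2=1/625$, which gives $\Pr[j\notin J(P_Y)]\le1/125$. A second application of Markov's inequality gives $\Pr[|J(P_Y)|<n/2]\le2/125$. ∎

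**Lemma B.5.** *If $A$ is $(\rho,\eta)$-replicable on $\mathcal Z$, then*
$$\Pr[A(S;\zeta)=A(S';\zeta)]\ge1-\rho-\frac{\rho pr}{\eta}-\frac{m^2}{2^r}.$$

*Proof.* Build a third tree $Y''$ from the same $\theta$, the internal variables of the resampled tree, and the original leaf variables. Then $Y''_v=Y_v$ unless $v$ has a marked proper ancestor. Hence $\mathbb E\,\mathrm{TV}(P_Y,P_{Y''})\le pr$.

Let $S''$ consist of the points $z(Y''_v)$ for the second list. Given the trees, $S$ and $S''$ are independent samples from $P_Y$ and $P_{Y''}$. By Lemma 2.1, the runs on $S$ and $S''$ disagree with probability at most $\rho+\rho pr/\eta$.

The two lists share a leaf with probability at most $m^22^{-r}$. Condition on any two disjoint lists. The leaf variables used in $S''$ are then independent Gaussians, independent of $S$, of $\theta$, and of all internal variables. The same is true of the leaf variables used in $S'$. So $(S,S'')$ and $(S,S')$ have the same conditional law, and the bound follows. ∎

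*Proof of Theorem 3.4.* Let
$$r=\Big\lfloor\Big(\frac{s}{3\cdot10^8}\Big)^{2/3}\Big\rfloor.$$
It suffices to show that $m\ge2^{r/2-1}$. This is trivial for $r\le2$, so assume $r>2$. Use the phase tree of depth $r$ with
$$p=\frac{\eta}{10\rho r}\le1,\qquad K=\frac{21}{p\nu}=\frac{5250\,\rho\,r^{3/2}}{\eta}.$$
Since $\sqrt d\le2\sqrt n$, the choice of $r$ ensures that $K\le\sqrt n/(20000\alpha)$.

Round the output of $A$ to a fixed countable $\alpha$-net of $\mathbb C^n$. This preserves replicability and gives accuracy $2\alpha$. From now on, $A$ denotes the rounded algorithm.

Call a run *good* if its distribution is coherent and its output is within $2\alpha$ of the target. The trees $Y$ and $Y'$ have the same law. By Lemma B.4 and the accuracy assumption, each of the runs on $S$ and $S'$ fails to be good with probability at most $1/50+1/10=0.12$.

Fix the seed $\zeta$. For each point $y$ of the net, define
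$$f_y(\vartheta,W)=\Pr[\text{the run on }S\text{ is good and returns }y\mid\vartheta,W,\zeta].$$
These functions are nonnegative and have sum at most one, so $\sum_y\|f_y\|^2\le1$. Given the trees and the seed, the two runs are independent. Hence
$$\Pr[\text{both runs are good and agree}\mid\zeta]=\sum_y\langle f_y,Tf_y\rangle.$$

Split $f_y$ into its part $f_y^{\mathrm{low}}$ with frequencies $\|\omega\|\le K$ and the remainder $f_y^{\mathrm{high}}$. Propositions 3.1 and 3.2 give
$$\langle f_y,Tf_y\rangle\le\|f_y^{\mathrm{low}}\|^2+\tfrac1{50}\|f_y^{\mathrm{high}}\|^2\le\tfrac1{25}\|f_y\|^2.$$
Sum over $y$ and average over $\zeta$. The two runs agree with probability at most $0.04+2(0.12)=0.28$.

By Lemma B.5, they agree with probability at least $1-\frac13-\frac1{10}-m^22^{-r}$. Comparing the two bounds gives $m^22^{-r}>1/4$, as required. ∎

## C. Proofs of Section 4

### C.1. Proof of Corollary 4.1

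**Lower bound.** For $x\in\mathcal Z$, the $2n$ real coordinates of $\sqrt n\,x$ lie in $[-1,1]$. Round each of them to $\pm1$ without bias, using private coins, and append a constant coordinate if $d$ is odd. This channel preserves means and does not increase total variation.

Run the given algorithm on the rounded sample, and divide the first $2n$ coordinates of its output by $\sqrt n$. The result is a $(\rho,\eta)$-replicable mean estimator on $\mathcal Z$ with Euclidean error $\sqrt2\,\alpha$. Apply Theorem 3.4.

**Upper bound.** Use the algorithm of Case 1 in Appendix A.2, with $\sigma=c\alpha/\sqrt{\log(2d)}$. The condition on $\eta$ gives $k\ge C\log(2d)/\alpha^2$, and the stated sample size satisfies the same inequality. By Hoeffding's inequality and the Gaussian tail bound, each of the three error terms has $\ell_\infty$ norm at most $\alpha/3$ with probability at least $29/30$.

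Eq. (1) holds with $\Delta=2\sqrt d/k$. Its right side is at most $\rho$ once
$$m\ge\frac{64d}{\rho^2\sigma^2}\exp\Big(\frac{4d}{k^2\sigma^2}\Big).$$
Since $k\ge\rho/(8\eta)$, this gives the stated bound. ∎

### C.2. Proof of Theorem 4.1

**Lower bound.** Let $P$ be coherent. Turn each $x\sim P$ into the labeled example $(yx,y)$, where $y$ is a private uniform sign. This does not increase total variation, and the logistic risk becomes
$$L(w)=\mathbb E_P\log(1+e^{-\langle w,x\rangle}),$$
with the real inner product on $\mathbb C^n$.

For every $w\in\mathbb B$, we have $-\nabla L(w)=\mathbb E_P[h(x)x]$, where $h(x)=1/(1+e^{\langle w,x\rangle})$ satisfies $|h(x)-\frac12|\le0.24$. So, for $j\in J(P)$, the $j$th complex coordinate of the gradient has modulus at least $(0.45-0.24)/\sqrt n=0.21/\sqrt n$. In particular,
$$\tfrac17\le\|\nabla L(w)\|\le0.74.$$

Any minimizer $w^*$ over $\mathbb B$ therefore has norm one and satisfies $-\nabla L(w^*)=Gw^*$ with $G\in[1/7,0.74]$. By convexity, for all $w\in\mathbb B$,
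$$L(w)-L(w^*)\ge G(1-\langle w,w^*\rangle)\ge\tfrac1{14}\|w-w^*\|^2.$$
Thus the minimizer is unique. Since each $D_t$ is an orthogonal map, uniqueness gives $w^*(D_tP)=D_tw^*(P)$. For $j\in J(P)$, we also have
$$|w_j^*|\ge\frac{0.21}{0.74\sqrt n}\ge\frac1{4\sqrt n}.$$
So $w^*$ is a phase target, and an $\varepsilon$-learner estimates it to accuracy $\sqrt{14\varepsilon}$. Apply Theorem 3.4 with $\alpha=\sqrt{14\varepsilon}$.

**Upper bound.** Let $\hat w(x_1,\dots,x_k)$ minimize $\frac1k\sum_l\ell(w,x_l)+\lambda\|w\|^2$ over $\mathbb B$. We use two standard facts (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). Replacing one example moves $\hat w$ by at most $\Delta=2/(\lambda k)$. On i.i.d. examples, its expected excess risk is at most $\lambda+2/(\lambda k)$.

Set
$$\lambda=\frac\varepsilon{40},\qquad\sigma=\frac{\varepsilon}{20\sqrt d},\qquad k=\min\Big\{\Big\lfloor\frac\rho{4\eta}\Big\rfloor,\Big\lceil\frac{3200\sqrt d}{\varepsilon^2}\Big\rceil\Big\}.$$
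The condition on $\eta$ gives $k\ge3200/\varepsilon^2$. Let $M(P_1,\dots,P_k)$ be the law of $\hat w(x_1,\dots,x_k)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, for independent $x_l\sim P_l$.

The learner draws $k$ batches, each of size
$$b=\big\lceil16k^2e^{\Delta^2/\sigma^2}/\rho^2\big\rceil,$$
with empirical distributions $\hat P_1,\dots,\hat P_k$. It returns the projection onto $\mathbb B$ of $\mathrm{CS}(M(\hat P_1,\dots,\hat P_k);\zeta)$.

Before projection, the output has marginal law $M(P,\dots,P)$. Projection does not increase the distance to $\hat w$. The expected excess risk is therefore at most
$$\lambda+\frac2{\lambda k}+\sigma\sqrt d\le\frac\varepsilon{10}.$$
By Markov's inequality, this is an $\varepsilon$-learner.

For replicability, replace each $\hat P_l$ by $P$ in turn. At step $l$, condition on the other $k-1$ arguments of $\hat w$, which are independent of batch $l$. Convexity of total variation and Lemma A.1 give
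$$\mathbb E\,\mathrm{TV}\big(M(\hat P_1,\dots,\hat P_k),M(P,\dots,P)\big)\le\frac k2\sqrt{\frac{e^{\Delta^2/\sigma^2}}{b}}\le\frac\rho8.$$
The laws $M(P,\dots,P)$ and $M(Q,\dots,Q)$ are within $k\eta\le\rho/4$ of each other. By Lemma 2.2, the runs disagree with probability at most $2(\rho/8+\rho/4+\rho/8)=\rho$.

Finally,
$$\frac{\Delta^2}{\sigma^2}=\frac{1600^2d}{\varepsilon^4k^2}\le1+\frac{C\eta^2d}{\rho^2\varepsilon^4},$$
so the sample size $kb$ satisfies the stated bound. ∎
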